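\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{When a Semismooth Vector Field on a Riemannian Manifold Can Be Rescaled to Have a Differentiable Merit Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global convergence theorems for the Newton method applied to a nonsmooth vector field $X$ commonly assume that $\|X\|^2$ is continuously differentiable. We ask when a semismooth field with non-singular generalized derivatives acquires this property after multiplication by a positive function, the derivatives remaining non-singular wherever $X\neq0$. In dimension at most two this is always possible. In dimension three it is possible exactly when the Newton directions at each point with $X\neq 0$ lie in an open half-space. From dimension four on, it may be possible near every point and yet impossible globally. In every dimension it is possible, with a factor arbitrarily close to one, if at each point all convex combinations of the \emph{inverses} of the generalized derivatives are non-singular. In $\R^n$ this condition is also necessary if all right-hand sides are to be covered. When it holds near a compact level set, we obtain a damped Newton method that converges globally and superlinearly without computing the factor. For absolute value equations with $\|A^{-1}\|\le\rho<1$, a very small constant damping that depends only on $\rho$ gives linear convergence from every starting point.
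\end{abstract}

\section{Introduction}\label{sec:int}
We are interested in computing a singularity of a locally Lipschitz continuous vector field $X$ on a Riemannian manifold, that is, a point $p$ with $X(p)=0$. The local theory of the semismooth Newton method \cite{QiSun} was carried over to this setting in \cite{OF}, and a damped Newton method for smooth fields was analyzed in \cite{BFFY}. De Oliveira and Oliveira \cite{OO} globalized the nonsmooth method with the nonmonotone line search of \cite{GLL}. Their analysis assumes that the merit function $\varphi=\frac12\|X\|^2$ is continuously differentiable. This holds for some specially designed equations, notably the Fischer--Burmeister form of a complementarity problem \cite{DFK,Fischer}. It can fail even for the absolute value vector fields used in the experiments of \cite{OO}.

When $\varphi$ has kinks, a Newton direction need not be a descent direction. The classical remedies change the step, by solving a nonlinear model \cite{Pang}, following a path \cite{Ralph}, or smoothing the equation \cite{CQS}. A differentiable merit function is available for composite optimization problems \cite{PB}, and recent nonmonotone methods cover upper-$C^2$ objectives \cite{ACPT,KL}. For variational inequalities, a nonmonotone search along Newton directions on the nonsmooth residual is used in \cite{GOV} as a heuristic. To our knowledge, it has not been determined which equations possess any differentiable merit function compatible with their own Newton directions.

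Our aim is to address this question. Replacing $X$ by $\lambda X$, with $\lambda>0$, changes the merit function but keeps the singularities and the lines spanned by the Newton directions. We call $\lambda X$ an \emph{admissible rescaling} if its merit function is continuously differentiable and it is regular wherever $X\ne0$. Here, regular means that every element of the Clarke generalized covariant derivative is non-singular. The decisive property turns out to be a stronger one, which we call \emph{double regularity}: the convex hull of the inverses of these elements must also consist of non-singular operators. For a semismooth and regular field in dimension $n$, we prove the following.
\begin{enumerate}
\item If $X$ is doubly regular, it has admissible rescalings with $\lambda$ uniformly as close to $1$ as desired. In $\R^n$, double regularity holds if and only if $X-y$ has an admissible rescaling for every $y$ (Theorems~\ref{th:main} and~\ref{th:class}).
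\item For $n\le2$ an admissible rescaling always exists. For $n=3$ it exists if and only if no convex combination of Newton directions vanishes at a point where $X\ne0$ (Theorem~\ref{th:class}). For $n\ge4$ its existence is not a local property (Theorem~\ref{th:four}).
\item In the cases of existence just listed, and on a compact level set, the method of \cite{OO} converges globally and superlinearly for the rescaled field. So does a damped Newton method that uses $X$ alone (Theorems~\ref{th:gnm} and~\ref{th:alg}).
\item There is a regular absolute value equation in $\R^3$ that has no admissible rescaling, and on which every constant damping produces an attracting cycle (Theorem~\ref{th:three}). For doubly regular absolute value equations, a constant damping determined by a condition number, and not by the dimension, converges from every starting point (Theorem~\ref{th:ave}). This includes the whole range $\|A^{-1}\|<1$, whereas the convergence theorem of \cite{BFP} for the undamped method, on which the experiments of \cite{OO} are based, asks for $\|A^{-1}\|<1/3$.
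\end{enumerate}
Two known ideas enter the existence proof. One is the chain rule along curves for conservative derivatives \cite{BP}, whose link with semismoothness is studied in \cite{DD,Rus}. The other is the construction of a smooth Lyapunov function from an enlarged differential inclusion \cite{CLS}. They are connected by the observation that double regularity forces every curve following convex combinations of Newton directions to reduce $\|X\|$ at the exact rate of the smooth Newton flow.

Section~\ref{sec:not} fixes the terminology, and Section~\ref{sec:pre} collects the auxiliary lemmas. In Section~\ref{sec:main} we construct the rescaling and derive the convergence theorems. Section~\ref{sec:ex} treats absolute value vector fields and gives the counterexamples. Section~\ref{sec:con} closes the paper.

\section{Notations and Definitions}\label{sec:not}
Throughout, $\M$ is a complete and connected smooth Riemannian manifold of dimension $n$, with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, distance $d$, Levi--Civita connection $\nabla$ and exponential map $\exp$. For nearby points, $P_{pq}$ is the parallel transport along the minimal geodesic from $p$ to $q$. The differential of a function $g$ applied to a tangent vector $w$ is written $Dg[w]$. We fix a locally Lipschitz continuous vector field $X$ on $\M$ and an open set $\Omega\subseteq\M$, and we put
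\[
\Omega_*:=\{p\in\Omega:~X(p)\neq0\}.
\]
The first two definitions follow \cite{OF}.

\begin{definition}
Let $\mathcal D_X$ be the set where $X$ is differentiable. The Clarke generalized covariant derivative $\partial X(p)$ is the convex hull of all limits of $P_{p_kp}\nabla X(p_k)P_{pp_k}$, with $p_k\in\mathcal D_X$ and $p_k\to p$. The field is regular at $p$ if every $V\in\partial X(p)$ is non-singular.
\end{definition}

\begin{definition}
The field $X$ is semismooth on $\Omega$ if, at every $\bar p\in\Omega$, the directional derivatives $\nabla X(\bar p,v)$ exist and
\begin{equation}\label{eq:ss}
\max_{V\in\partial X(p)}\big\|X(\bar p)-P_{p\bar p}\big[X(p)+V\exp_p^{-1}\bar p\big]\big\|=o(d(p,\bar p))\qquad\text{as }p\to\bar p .
\end{equation}
It is $\mu$-order semismooth at $\bar p$, where $0<\mu\le1$, if the left-hand side is $O(d(p,\bar p)^{1+\mu})$.
\end{definition}

\begin{remark}\label{re:chart}
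In a chart, $X$ is represented by a locally Lipschitz map $F$, and $\partial X(x)=\partial F(x)+\Gamma_x(\cdot,F(x))$, where $\partial F$ is Clarke's Jacobian and $\Gamma$ collects the Christoffel symbols. Hence $\partial X$ is upper semicontinuous with nonempty compact convex values \cite{Clarke}, and it does not change if a null set is removed from $\mathcal D_X$ \cite{FP}. The vector in \eqref{eq:ss} equals $F(\bar x)-F(x)-W(\bar x-x)+O(\|\bar x-x\|^2)$, where $W\in\partial F(x)$ corresponds to $V$. Thus $X$ is semismooth exactly when $F$ is. In particular, piecewise smooth fields are semismooth.
\end{remark}

We now introduce the two notions studied in this paper.

\begin{definition}
Let $X$ be regular at $p$. The vectors $-V^{-1}X(p)$, with $V\in\partial X(p)$, are the Newton directions at $p$. We set
\[
\mathcal H(p):=\conv\{V^{-1}:~V\in\partial X(p)\},\qquad N(p):=\{-HX(p):~H\in\mathcal H(p)\}.
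\]
We say that $X$ is doubly regular at $p$ if every element of $\mathcal H(p)$ is non-singular.
\end{definition}

Thus $N(p)$ is the convex hull of the Newton directions. On an open set where $X$ is regular, $N$ is upper semicontinuous with compact convex values. In $\R^n$, the set $\mathcal H(p)$ contains Clarke's Jacobian of the local inverse of $X$, so a doubly regular map has a regular inverse.

\begin{definition}
An admissible rescaling of $X$ on $\Omega$ is a field $Y=\lambda X$, with $\lambda>0$, such that $Y$ is locally Lipschitz continuous on $\Omega$, the function $\varphi_Y:=\frac12\|Y\|^2$ is continuously differentiable on $\Omega$, and $Y$ is regular on $\Omega_*$.
\end{definition}

\section{Preliminary Results}\label{sec:pre}
We begin with the effect of a rescaling. On $\Omega_*$, every admissible rescaling has the form considered in the next lemma, with $\psi=\|Y\|$.

\begin{lemma}\label{le:resc}
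Let $X$ be regular at $p$, with $X(p)\ne0$. Let $\psi>0$ be continuously differentiable near $p$, and set $Y=\psi X/\|X\|$, $u=X(p)/\|X(p)\|$ and $\lambda=\psi(p)/\|X(p)\|$. Then $\partial Y(p)=\{\tilde V:~V\in\partial X(p)\}$, where
\begin{equation}\label{eq:Vt}
\tilde Vv:=D\psi[v]\,u+\lambda\big(Vv-\langle u,Vv\rangle u\big).
\end{equation}
The field $Y$ is regular at $p$ if and only if $D\psi[w]\ne0$ for all $w\in N(p)$. In that case,
\begin{equation}\label{eq:dirY}
\tilde V^{-1}Y(p)=\frac{\psi(p)}{D\psi[V^{-1}X(p)]}\,V^{-1}X(p).
\end{equation}
\end{lemma}
\begin{proof}
At the points of $\mathcal D_X$ near $p$, the product rule shows that $\nabla Y$ is obtained from $V=\nabla X$ by \eqref{eq:Vt}. This formula is affine in $V$ and continuous in the base point, and $\mathcal D_X$ has full measure. The description of $\partial Y(p)$ therefore follows from Remark~\ref{re:chart}.

The two terms in \eqref{eq:Vt} are orthogonal. Hence $\tilde Vv=0$ if and only if $v$ is a multiple of $V^{-1}X(p)$ and $D\psi[v]=0$. So $Y$ is regular at $p$ exactly when $D\psi$ vanishes on no Newton direction. Since $\partial X(p)$ is connected, $D\psi$ then has one sign on all Newton directions, and hence on $N(p)$. Finally, $\tilde VV^{-1}X(p)=D\psi[V^{-1}X(p)]u$, which gives \eqref{eq:dirY}.
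\end{proof}

In the language of \cite{BP}, the next lemma says that $\partial X$ is conservative. We include a proof because we need it for all Lipschitz curves and without semialgebraicity; compare \cite{DD,Rus}.

\begin{lemma}\label{le:chain}
Let $X$ be semismooth on $\Omega$ and let $\gamma:[0,\tau]\to\Omega$ be Lipschitz. For almost every $t$, the covariant derivative of $X\circ\gamma$ at $t$ equals $V\gamma'(t)$ for all $V\in\partial X(\gamma(t))$.
\end{lemma}
\begin{proof}
We work in a chart and put $z=F\circ\gamma$. The Christoffel terms on the two sides agree, so we must show that
\[
e(t):=\max_{W\in\partial F(\gamma(t))}\|z'(t)-W\gamma'(t)\|
\]
vanishes almost everywhere. This function is bounded, and it is measurable because $\partial F$ is upper semicontinuous. Let $t$ be a Lebesgue point of $\gamma'$, $z'$ and $e$. Semismoothness at $\gamma(t)$ gives
\[
z(s)-z(t)-W(\gamma(s)-\gamma(t))=o(|s-t|),
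\]
uniformly in $W\in\partial F(\gamma(s))$. Dividing by $s-t$, we obtain $z'(t)-W\gamma'(t)=o(1)$ for the same $W$, as $s\to t$ with $s\ne t$. If $L$ is a local bound for $\partial F$, then for almost every $s$,
\[
e(s)\le\|z'(s)-z'(t)\|+L\|\gamma'(s)-\gamma'(t)\|+o(1).
\]
Averaging over intervals that shrink to $t$ yields $e(t)=0$.
\end{proof}

Let $E(p)$ be the subspace of those $w\in T_p\M$ for which $Vw$ is the same for all $V\in\partial X(p)$. Lemma~\ref{le:chain} says that the velocity of a Lipschitz curve lies in this subspace at almost every time. This motivates the second of our two assumptions.
\begin{itemize}
\item[{\bf A1.}] $X$ is semismooth and regular on $\Omega$.
\item[{\bf A2.}] At every $p\in\Omega$,
\begin{equation}\label{eq:A2}
\langle X(p),Vw\rangle=-\|X(p)\|^2,\qquad\forall~w\in N(p)\cap E(p),\quad\forall~V\in\partial X(p).
\end{equation}
\end{itemize}
The next lemma shows that {\bf A2} covers the cases announced in Section~\ref{sec:int}, as well as the hypothesis of \cite{OO}.

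\begin{lemma}\label{le:cases}
Let $X$ be regular at $p$.
\begin{itemize}
\item[(i)] If $X$ is doubly regular at $p$, then \eqref{eq:A2} holds.
\item[(ii)] If $E(p)$ has codimension at most two, in particular if $n\le2$, then $X$ is doubly regular at $p$.
\item[(iii)] If $n=3$, and either $X(p)=0$ or $0\notin N(p)$, then \eqref{eq:A2} holds.
\item[(iv)] If $\varphi=\frac12\|X\|^2$ is continuously differentiable near $p$, then \eqref{eq:A2} holds.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $w=-HX(p)\in E(p)$, with $H\in\mathcal H(p)$, and let $z$ be the common value of $Vw$. Then $w=V^{-1}z$ for every $V\in\partial X(p)$, so $w=Hz$. Since $H$ is non-singular, $z=-X(p)$.

(ii) All $V\in\partial X(p)$ restrict to one isomorphism from $E=E(p)$ onto a subspace $E'$. They induce isomorphisms $\bar V:T_p\M/E\to T_p\M/E'$, which form a convex set. An operator $H=\sum t_iV_i^{-1}\in\mathcal H(p)$ maps $E'$ isomorphically onto $E$ and induces $\sum t_i\bar V_i^{-1}$ on the quotients. It suffices to show that the induced map is non-singular, and there is nothing to prove in codimension zero. By convexity, we may choose bases in which $\det\bar V>0$ for all $V$. This settles codimension one. For $2\times2$ matrices the adjugate is linear and preserves the determinant, and so
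\[
\sum t_i\bar V_i^{-1}=\adj\Big(\sum\frac{t_i}{\det\bar V_i}\,\bar V_i\Big).
\]
The matrix in parentheses is a positive multiple of some $\bar V$. Hence both sides are non-singular.

(iii) The case $X(p)=0$ is trivial. Otherwise, any $w\in N(p)\cap E(p)$ is nonzero. If such a $w$ exists, $E(p)$ has codimension at most two, and we apply (ii) and (i).

(iv) Taking limits and convex combinations, we see that $V^TX(p)$ equals the gradient $\varphi'(p)$ for all $V\in\partial X(p)$. For $w=-\sum t_iV_i^{-1}X(p)$ we get
\[
\langle X(p),Vw\rangle=\langle\varphi'(p),w\rangle=-\sum t_i\langle V_i^TX(p),V_i^{-1}X(p)\rangle=-\|X(p)\|^2. \qedhere
\]
\end{proof}

\begin{remark}
Suppose that there is an operator $B$ with $\langle Bv,Vv\rangle>0$ for all $v\ne0$ and $V\in\partial X(p)$. Then $X$ is doubly regular at $p$. Indeed, the operators $B^TV$ are positive definite, and this property passes to inverses and convex combinations. The choice $B=I$ covers strongly monotone fields.

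Another example is the natural residual $X(x)=x-\Pi(x-G(x))$ of a variational inequality, where $\Pi$ is the projection onto a closed convex set and $G$ is a $C^1$ map whose Jacobian $J$ is positive definite, not necessarily symmetric. Since $2\Pi-I$ is nonexpansive, we have $\|2Vv-(I+J)v\|\le\|(I-J)v\|<\|(I+J)v\|$ for $v\neq0$. Hence $B=I+J$ works.
\end{remark}

We finish this section with the standard local estimate; see \cite{OF,QiSun}.

\begin{lemma}\label{le:loc}
Assume {\bf A1}, let $p_*\in\Omega$ be a singularity of $X$, and use the normal coordinates $x=\exp_{p_*}^{-1}p$. Uniformly in $V\in\partial X(p)$,
\begin{equation}\label{eq:rad}
V^{-1}X(p)=x+o(\|x\|).
\end{equation}
Near $p_*$ the ratio $\|X(p)\|/\|x\|$ lies between two positive constants. If $v=-x+o(\|x\|)$, then $d(\exp_pv,p_*)=o(\|x\|)$. If $X$ is $\mu$-order semismooth at $p_*$, these statements hold with $O(\|x\|^{1+\mu})$ in place of $o(\|x\|)$.
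\end{lemma}
\begin{proof}
The vector $\exp_p^{-1}p_*$ has coordinates $-x$, and $V$ and $V^{-1}$ are bounded near $p_*$. The first two claims thus follow from \eqref{eq:ss}. The third follows from the inequality $d(\exp_pv,p_*)\le C\|v-\exp_p^{-1}p_*\|$, valid for $p$ near $p_*$ and small $v$. The same argument gives the last claim.
\end{proof}

\section{Existence of Admissible Rescalings}\label{sec:main}
In this section we write $f:=\log\|X\|$ on $\Omega_*$. In view of Lemma~\ref{le:resc}, we need a smooth function that decreases along all Newton directions. Mollifying $f$ does not suffice, since the gradient on one side of a kink may make an acute angle with the Newton direction on the other side. We mollify a value function instead, in the spirit of \cite{CLS}.

\begin{lemma}\label{le:smooth}
Assume {\bf A1} and {\bf A2}, and let $\eta\in(0,1)$. There is $g_1\in C^\infty(\Omega_*)$ such that $|g_1-f|\le\eta$ and $Dg_1[w]\le-1+\eta$ for all $p\in\Omega_*$ and $w\in N(p)$.
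\end{lemma}
\begin{proof}
Let $\gamma:[0,\tau]\to\Omega_*$ be a Lipschitz curve with $\gamma'\in N(\gamma)$ almost everywhere. By Lemma~\ref{le:chain}, at almost every time $\gamma'\in E(\gamma)$ and $(f\circ\gamma)'=\langle X,V\gamma'\rangle/\|X\|^2$. Thus {\bf A2} gives
\begin{equation}\label{eq:decay}
f(\gamma(\tau))=f(\gamma(0))-\tau.
\end{equation}

\emph{Chains.} Put $\theta=1-\eta/2$ and fix $0<\nu\le(1-\theta)/2$. Let $C$ be a compact subset of a chart domain contained in $\Omega_*$, and let $U\supset C$ be an open set with compact closure in that domain. We work in the chart. A \emph{$\delta$-chain} is a finite sequence $x_0,\dots,x_m\in U$, with $m\ge0$, such that
\[
x_{j+1}=x_j+t_jw_j,\qquad 0<t_j\le\delta,\qquad w_j\in N(y_j)\ \text{ for some }y_j\in U\text{ with }\|y_j-x_j\|<\delta .
\]
Its duration is $\tau=\sum t_j$. We claim that, for some $\delta\in(0,1/2]$, every $\delta$-chain with $\tau\le1$ satisfies
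\begin{equation}\label{eq:short}
f(x_m)\le f(x_0)-\tau+\nu.
\end{equation}
Otherwise, there are $\delta_i$-chains violating \eqref{eq:short}, with $\delta_i\to0$ and durations $\tau_i\to\tau$. Their polygonal interpolants, extended as constants up to time $1$, are uniformly Lipschitz. A subsequence converges uniformly to a curve $\gamma$ in the closure of $U$, and $f(\gamma(\tau))\ge f(\gamma(0))-\tau+\nu$.

Let $t<\tau$ be a point of differentiability of $\gamma$, and let $\zeta>0$. By upper semicontinuity, if $s>t$ is close to $t$ and $i$ is large, all velocities of the $i$th polygon on $[t,s]$ lie in the closed $\zeta$-neighborhood of $N(\gamma(t))$. This set is convex, so it contains $(\gamma(s)-\gamma(t))/(s-t)$. Hence $\gamma'(t)\in N(\gamma(t))$, and \eqref{eq:decay} is contradicted. This proves the claim.

An arbitrary $\delta$-chain splits into pieces with durations in $[1/2,1]$, followed by one piece of duration at most $1$. For a piece of duration $\tau'\ge1/2$ we have $-\tau'+\nu\le-\theta\tau'$. Adding \eqref{eq:short} over the pieces, we find that every $\delta$-chain satisfies
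\begin{equation}\label{eq:long}
f(x_m)+\theta\tau\le f(x_0)+\nu .
\end{equation}

\emph{Local construction.} For $x\in U$, let $G_0(x)$ be the supremum of $f(x_m)+\theta\tau$ over the $\delta$-chains starting at $x$. The chain with $m=0$ and \eqref{eq:long} give $f\le G_0\le f+\nu$. A small translate of a $\delta$-chain is a $\delta$-chain, so $G_0$ is lower semicontinuous, and hence measurable. Placing one more step at the front of a chain shows that
\begin{equation}\label{eq:dp}
G_0(x+tw)\le G_0(x)-\theta t
\end{equation}
whenever $x,y,x+tw\in U$, $\|x-y\|<\delta$, $w\in N(y)$ and $0<t\le\delta$.

Let $G$ be the convolution of $G_0$ with a smooth probability density supported in a ball of radius $r<\delta$ about the origin. For small $r$, the function $G$ is defined and smooth near $C$, and $|G-f|\le2\nu$ on $C$. Fix $y\in C$ and $w\in N(y)$. For small $t$, inequality \eqref{eq:dp} holds for all $x$ with $\|x-y\|\le r$. Integrating gives $G(y+tw)\le G(y)-\theta t$, so $DG[w]\le-\theta$.

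\emph{Gluing.} Take a locally finite smooth partition of unity $\{\rho_i\}_{i\ge1}$ on $\Omega_*$, whose supports $C_i$ are compact subsets of chart domains. Construct $G_i$ as above for $C_i$, with $\nu_i$ so small that $2\nu_i|D\rho_i[w]|\le2^{-i-1}\eta$ for all $p\in C_i$ and $w\in N(p)$. Then $g_1=\sum\rho_iG_i$ satisfies $|g_1-f|\le\eta$. Since $\sum D\rho_i=0$,
\[
Dg_1[w]=\sum\rho_i\,DG_i[w]+\sum(G_i-f)\,D\rho_i[w]\le-\theta+\eta/2=-1+\eta.\qedhere
\]
\end{proof}

To preserve fast local convergence, we must still correct $g_1$ near the singularities. We fix a smooth function $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,-3]$, vanishes on $[-1,\infty)$, and satisfies $|\chi_0'|\le1$.

\begin{theorem}\label{th:main}
Assume {\bf A1} and {\bf A2}, and let $\epsilon\in(0,1/2]$. There is $g\in C^\infty(\Omega_*)$ such that
\begin{equation}\label{eq:g}
|g(p)-f(p)|\le\epsilon,\qquad Dg[w]\le-1+\epsilon,\qquad\forall~p\in\Omega_*,\quad\forall~w\in N(p),
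\end{equation}
and such that, near each singularity in $\Omega$, the function $e^g$ is positively homogeneous of degree one in normal coordinates. Set $\lambda=e^{g-f}$ on $\Omega_*$ and $\lambda=1$ on the rest of $\M$, so that $e^{-\epsilon}\le\lambda\le e^{\epsilon}$. Then:
\begin{itemize}
\item[(i)] $Y=\lambda X$ is an admissible rescaling of $X$ on $\Omega$.
\item[(ii)] On $\Omega_*$, the Newton directions of $Y$ are the vectors $v/|Dg[v]|$, where $v$ is a Newton direction of $X$.
\item[(iii)] $Y$ is semismooth on $\Omega$, and it is $\mu$-order semismooth at each singularity where $X$ is.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\eta=\epsilon/5$ and take $g_1$ from Lemma~\ref{le:smooth}. Consider a singularity $p_*\in\Omega$ with normal coordinates $x$, and put $h(x)=\|\nabla X(p_*,x)\|$. Since $X$ is locally Lipschitz and directionally differentiable, $h$ is continuous and positively homogeneous, and $\|X(p)\|=h(x)+o(\|x\|)$. By Lemma~\ref{le:loc}, $h(x)>0$ for $x\ne0$. Approximating $h$ on the unit sphere, we obtain a positively homogeneous function $\tilde h$, smooth and positive for $x\neq0$, with $|\log\tilde h-\log h|\le\eta/2$.

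Let $g_0=\log\tilde h$. Homogeneity gives $Dg_0[x]=1$ and $\|Dg_0\|=O(1/\|x\|)$, and the same is true of $\log\|x\|$. By \eqref{eq:rad}, every $w\in N(p)$ equals $-x+o(\|x\|)$. Hence, on a small punctured ball $0<\|x\|\le r$,
\[
|g_0-f|\le\eta,\qquad Dg_0[w]\le-1+\eta,\qquad \big|D(\log\|x\|)[w]\big|\le2 .
\]
On this ball we set $\chi=\chi_0(\log(\|x\|/r))$ and $g=\chi g_0+(1-\chi)g_1$. Then $|g-f|\le\eta$, and
\[
Dg[w]\le-1+\eta+|g_0-g_1|\,|D\chi[w]|\le-1+5\eta .
\]
The singularities form a closed discrete subset of $\Omega$, so the balls can be chosen disjoint and locally finite in $\Omega$. Setting $g=g_1$ outside them proves the first assertion.

On $\Omega_*$ we have $Y=e^gX/\|X\|$, which is a smooth function of $(p,X(p))$. Thus $Y$ is locally Lipschitz and semismooth there, and $\varphi_Y=\frac12e^{2g}$ is smooth. Lemma~\ref{le:resc} and \eqref{eq:g} give regularity on $\Omega_*$ and statement (ii).

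It remains to examine a singularity $p_*$. Near it $\varphi_Y=\frac12\tilde h^2$, whose differential is $O(\|x\|)$, so $\varphi_Y$ is continuously differentiable. The operators \eqref{eq:Vt} are bounded on a punctured ball, and $Y$ is continuous at $p_*$. Hence $Y$ is Lipschitz near $p_*$, and (i) follows. For $x\ne0$, the directional derivative $\nabla Y(p_*,x)$ exists and equals $\tilde h(x)\nabla X(p_*,x)/h(x)$. By \eqref{eq:rad} we have $Dg[V^{-1}X(p)]=1+o(1)$, so \eqref{eq:dirY} yields
\begin{equation}\label{eq:radY}
\tilde V^{-1}Y(p)=x+o(\|x\|),\qquad \tilde V\in\partial Y(p),\quad p\ne p_* .
\end{equation}
The remainder is $O(\|x\|^{1+\mu})$ if $X$ is $\mu$-order semismooth at $p_*$. Multiplying \eqref{eq:radY} by the bounded operator $\tilde V$ gives \eqref{eq:ss} for $Y$ at $p_*$, and proves (iii).
\end{proof}

We can now state the criteria announced in Section~\ref{sec:int}.

\begin{theorem}\label{th:class}
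Let $X$ be semismooth and regular on $\Omega$.
\begin{itemize}
\item[(i)] If $n\le2$, or more generally if $X$ is doubly regular on $\Omega$, then $X$ has an admissible rescaling on $\Omega$.
\item[(ii)] If $n=3$, then $X$ has an admissible rescaling on $\Omega$ if and only if $0\notin N(p)$ for all $p\in\Omega_*$.
\item[(iii)] If $X$ is not doubly regular at $p\in\Omega$, there is a smooth field $Z$ with $\nabla Z(p)=0$ such that $X-Z$ has no admissible rescaling on any neighborhood of $p$.
\item[(iv)] If $\M=\R^n$, then $X-y$ has an admissible rescaling on $\Omega$ for every $y\in\R^n$ if and only if $X$ is doubly regular on $\Omega$.
\end{itemize}
In (i), and in (ii) when its condition is met, {\bf A2} holds and Theorem~\ref{th:main} applies.
\end{theorem}
\begin{proof}
Statement (i), the sufficiency in (ii), and the last sentence follow from Lemma~\ref{le:cases} and Theorem~\ref{th:main}. By Lemma~\ref{le:resc}, in any dimension an admissible rescaling can exist only if $0\notin N(p)$ on $\Omega_*$. This completes (ii).

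For (iii), take $H\in\mathcal H(p)$ and $z\ne0$ with $Hz=0$. Choose a smooth $Z$ with $Z(p)=X(p)-z$ and $\nabla Z(p)=0$. The field $X-Z$ has the value $z$ and the generalized derivative $\partial X(p)$ at $p$. So $-Hz=0$ is a convex combination of its Newton directions, and Lemma~\ref{le:resc} applies again. In $\R^n$ we may take $Z$ constant, and $\partial(X-y)=\partial X$. Thus (iv) follows from (i) and (iii).
\end{proof}

\subsection{Global Convergence Analysis}
In this subsection we assume {\bf A1}, {\bf A2} and the following condition, in which $c>0$ is given.
\begin{itemize}
\item[{\bf A3.}] The level set $K:=\{p\in\M:~\|X(p)\|\le c\}$ is a compact subset of $\Omega$.
\end{itemize}
Then $K$ contains finitely many singularities, and every point with sufficiently small residual $\|X(p)\|$ is close to one of them.

\begin{lemma}\label{le:taylor}
Assume {\bf A1}--{\bf A3}, and let $g$ be given by Theorem~\ref{th:main}. There are $t_0,C>0$ such that, for every $p\in K\cap\Omega_*$, every Newton direction $v$ of $X$ at $p$, and every $t\in[0,t_0]$, we have $\exp_p(tv)\in\Omega_*$ and
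\[
g(\exp_p(tv))\le g(p)+t\,Dg[v]+Ct^2 .
\]
\end{lemma}
\begin{proof}
Let $K'\subset\Omega$ be a compact neighborhood of $K$. There is $L$ such that $\|v\|\le L\|X(p)\|$ and $\|X\|$ is $L$-Lipschitz on $K'$. Hence, for small $t_0$, the geodesic $t\mapsto\exp_p(tv)$, $0\le t\le t_0$, stays in $K'$, and $\|X\|\ge\|X(p)\|/2$ along it. Since $e^g$ is homogeneous near the singularities, the norm of the Hessian of $g$ is at most a constant times $\|X\|^{-2}$ on $K'\cap\Omega_*$. So the second derivative of $g$ along the geodesic is bounded independently of $p$ and $v$.
\end{proof}

We first consider the method of \cite{OO} for the field $Y$. It takes $\beta\in(0,1)$, $\sigma\in(0,1/2)$, an integer $M\ge0$, and integers $m_0=0$ and $0\le m_k\le\min\{m_{k-1}+1,M\}$. Given a Newton direction $v_k$ of $Y$ at $p_k$, it sets $p_{k+1}=\exp_{p_k}(\alpha_kv_k)$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
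\begin{equation}\label{eq:gll}
\varphi_Y(\exp_{p_k}(\alpha v_k))\le R_k+\sigma\alpha\,D\varphi_Y[v_k],\qquad R_k:=\max_{0\le j\le m_k}\varphi_Y(p_{k-j}).
\end{equation}
We have not shown that $Y$ is regular at the singularities themselves, as \cite{OO} requires. We therefore give a direct proof, in which \eqref{eq:radY} replaces that assumption.

\begin{theorem}\label{th:gnm}
Assume {\bf A1}--{\bf A3}, let $Y$ be given by Theorem~\ref{th:main}, and let $\|X(p_0)\|\le e^{-2\epsilon}c$. The above method is well defined. It either reaches a singularity of $X$ or converges superlinearly to one, say $p_*$. The order is $1+\mu$ if $X$ is $\mu$-order semismooth at $p_*$.
\end{theorem}
\begin{proof}
The level set $\{\varphi_Y\le\varphi_Y(p_0)\}$ lies in $K$. If $p_k\in K\cap\Omega_*$, then by Theorem~\ref{th:main}(ii) we have $v_k=sv$, where $v$ is a Newton direction of $X$ and $0<s\le2$. Moreover, $Dg[v_k]=-1$, so $D\varphi_Y[v_k]=-2\varphi_Y(p_k)$. Lemma~\ref{le:taylor} gives
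\[
\varphi_Y(\exp_{p_k}(\alpha v_k))\le e^{-2\alpha+8C\alpha^2}\varphi_Y(p_k)\le(1-2\sigma\alpha)\varphi_Y(p_k)
\]
for all $\alpha\le\hat\alpha$, where $\hat\alpha\in(0,1]$ does not depend on $k$. By induction, the method is well defined, $R_k$ is nonincreasing, $p_k\in K$, and $\alpha_k\ge\beta\hat\alpha$.

Since $d(p_k,p_{k+1})\le2L\|X(p_k)\|$, there is $C'$ with $\varphi_Y(p_{k+1})\le C'\varphi_Y(p_k)$. Then \eqref{eq:gll} gives
\[
(1+2\sigma\beta\hat\alpha/C')\,\varphi_Y(p_{k+1})\le R_k.
\]
So $R_k$ decreases by a fixed factor every $M+1$ iterations, and $X(p_k)\to0$. Once $p_k$ is close to a singularity $p_*$, \eqref{eq:radY} and Lemma~\ref{le:loc} give $d(\exp_{p_k}v_k,p_*)=o(d(p_k,p_*))$. Hence $\varphi_Y(\exp_{p_k}v_k)\le(1-2\sigma)\varphi_Y(p_k)$. From then on all steps are unit steps, and the same estimates give the rate.
\end{proof}

The factor $\lambda$ is not given by a practical formula. However, its existence alone controls the damped Newton method for the original field, as the next two theorems show.

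\begin{theorem}\label{th:damp}
Assume {\bf A1}--{\bf A3}, and let $\epsilon\in(0,1)$. There is $\bar\alpha>0$ with the following property. If $\|X(p_0)\|\le e^{-\epsilon}c$ and $p_{k+1}=\exp_{p_k}(-\alpha_kV_k^{-1}X(p_k))$, with arbitrary $V_k\in\partial X(p_k)$ and $\alpha_k\in(0,\bar\alpha]$, then the sequence stays in $K$ and
\[
\|X(p_k)\|\le e^{\epsilon-(1-\epsilon)(\alpha_0+\dots+\alpha_{k-1})}\,\|X(p_0)\|,\qquad k=1,2,\dots
\]
\end{theorem}
\begin{proof}
We may assume $X(p_0)\ne0$. Apply Theorem~\ref{th:main} with $\epsilon/2$, and let $\bar\alpha=\min\{t_0,\epsilon/(2C)\}$. As long as $p_k\in K\cap\Omega_*$, Lemma~\ref{le:taylor} gives $p_{k+1}\in\Omega_*$ and $g(p_{k+1})\le g(p_k)-(1-\epsilon)\alpha_k$. Summing and using $|g-f|\le\epsilon/2$, we obtain the stated bound for $p_{k+1}$. In particular $p_{k+1}\in K$, and the induction continues.
\end{proof}

The following nonmonotone scheme finds a suitable damping by itself. Like the watchdog technique \cite{CPLP}, it returns to the best point $q$ after a failure.

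\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Newton method with adaptive damping}
\begin{description}
\item[Step 0.] Take $\beta,\sigma\in(0,1)$, $\omega>1$ and $p_0\in\M$. Put $k=0$, $\alpha=1$, $q=p_0$ and $R=\omega\|X(p_0)\|$.
\item[Step 1.] Stop if $X(p_k)=0$. Otherwise, take any $V_k\in\partial X(p_k)$ and let $v_k=-V_k^{-1}X(p_k)$.
\item[Step 2.] Apply the first of the following rules whose condition is met.
\begin{itemize}
\item[(a)] If $\|X(\exp_{p_k}v_k)\|\le\frac12\|X(q)\|$, set $p_{k+1}=\exp_{p_k}v_k$ and $R\gets\omega\|X(p_{k+1})\|$.
\item[(b)] If $\|X(\exp_{p_k}(\alpha v_k))\|\le e^{-\sigma\alpha}R$, set $p_{k+1}=\exp_{p_k}(\alpha v_k)$ and $R\gets e^{-\sigma\alpha}R$.
\item[(c)] Otherwise, set $p_{k+1}=q$, $R\gets\omega\|X(q)\|$ and $\alpha\gets\beta\alpha$.
\end{itemize}
\item[Step 3.] If $\|X(p_{k+1})\|<\|X(q)\|$, set $q\gets p_{k+1}$. Increase $k$ by one and return to {\bf Step 1}.
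\end{description}
\end{algorithm}
\hrule\medskip

\begin{theorem}\label{th:alg}
Assume {\bf A1}--{\bf A3} with $c=\omega\|X(p_0)\|$. Then Algorithm~\ref{alg} is well defined. It either reaches a singularity of $X$, or eventually takes only full Newton steps and converges superlinearly to a singularity $p_*$. The order is $1+\mu$ if $X$ is $\mu$-order semismooth at $p_*$.
\end{theorem}
\begin{proof}
The inequalities $\|X(p_k)\|\le R\le c$ hold throughout, so the iterates lie in $K$ and $v_k$ exists. Take $\bar\alpha$ from Theorem~\ref{th:damp} with $\epsilon=\min\{\log\omega,1-\sigma\}$. Call $p_j$ a reset point if $j=0$ or if $p_j$ was produced by (a) or (c). At a reset point, $R=\omega\|X(p_j)\|$ and $\|X(p_j)\|\le\|X(p_0)\|\le e^{-\epsilon}c$.

Suppose that $\alpha\le\bar\alpha$ at iteration $k$, and let $p_j$ be the last reset point. All steps from $p_j$ to $p_k$ used this same $\alpha$. Theorem~\ref{th:damp} gives
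\[
\|X(\exp_{p_k}(\alpha v_k))\|\le\omega\,e^{-\sigma\alpha(k+1-j)}\|X(p_j)\|=e^{-\sigma\alpha}R .
\]
Thus (c) is not applied. It follows that (c) occurs finitely often.

Suppose the algorithm does not stop. If (a) occurs infinitely often, $\|X(q)\|$ is halved infinitely often. If not, only (b) occurs eventually, and $R\to0$. In both cases $\|X(q)\|\to0$. So there are iterations at which $p_k=q$ and the residual is arbitrarily small. By Lemma~\ref{le:loc}, the full step at such an iteration halves both the residual and the distance to the nearest singularity. Rule (a) is then applied, the new iterate becomes $q$, and the argument repeats. The rate also follows from Lemma~\ref{le:loc}.
\end{proof}

\section{Absolute Value Vector Fields and Counterexamples}\label{sec:ex}
For $x\in\R^n$, let $|x|$ and $x^+$ be the componentwise absolute value and positive part. We consider the absolute value equation \cite{MM} and the field on the unit sphere used in \cite{OO}, namely
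\begin{equation}\label{eq:ave}
F(x)=Ax-|x|-b,\qquad X(p)=(I-pp^T)(Ap-|p|-b).
\end{equation}
The set $\partial F(0)=\{A-D:~D\text{ diagonal},~\|D\|\le1\}$ contains every $\partial F(x)$. Moreover, for any $x,x'$ we have $F(x)-F(x')=V(x-x')$ for some $V\in\partial F(0)$.

We first give a quantitative form of Theorem~\ref{th:damp} for $F$. A discrete inequality of Hardy type takes the place of Lemma~\ref{le:chain}. A \emph{block} is an integer interval $Q=[a,a+m]\subseteq[0,2^J]$ whose length $m$ is a power of two dividing $a$. Given real numbers $\xi_0,\dots,\xi_{2^J}$, we call $Q$ \emph{active} if the numbers $\xi_j$, $j\in Q$, are neither all positive nor all negative.

\begin{lemma}\label{le:hardy}
We have
\[
\sum_{[a,a+m]\text{ active}}\frac{(\xi_{a+m}-\xi_a)^2}{m}\le12\sum_{j=0}^{2^J-1}(\xi_{j+1}-\xi_j)^2 .
\]
\end{lemma}
\begin{proof}
Put $P(Q)=(\xi_a^2+\xi_{a+m}^2)/m$ and $\mathcal E(Q)=\sum_{a\le j<a+m}(\xi_{j+1}-\xi_j)^2$. Let $Q$ be active. If $m=1$, then $\xi_a\xi_{a+1}\le0$, so $P(Q)\le\mathcal E(Q)$. If $m>1$, at least one of the halves $Q_1,Q_2$ is active, because they share the midpoint. If both are, $P(Q)\le\frac12(P(Q_1)+P(Q_2))$. If only $Q_1$ is, let $s$ be the value at the midpoint and $t$ the value at the other end of $Q_2$. From $t^2\le\frac32s^2+3(t-s)^2$ and $(t-s)^2\le\frac m2\mathcal E(Q_2)$, we get
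\[
P(Q)\le\tfrac34P(Q_1)+\tfrac32\mathcal E(Q_2).
\]
The active blocks of length one and the inactive halves of active blocks do not overlap. So the sum $\Sigma$ of $P(Q)$ over all active blocks satisfies $\Sigma\le\frac34\Sigma+\frac32\mathcal E([0,2^J])$. Thus $\Sigma\le6\,\mathcal E([0,2^J])$, and we conclude with $(\xi_{a+m}-\xi_a)^2/m\le2P(Q)$.
\end{proof}

\begin{theorem}\label{th:ave}
Let the map $F$ in \eqref{eq:ave} be doubly regular at $0$, and let $\kappa\ge\max\{\|H^{-1}H'\|:~H,H'\in\mathcal H(0)\}$. If $0<\alpha\le e^{-900\kappa^4}$, then for all $b$ and $x_0$, every sequence $x_{k+1}=x_k-\alpha V_k^{-1}F(x_k)$ with $V_k\in\partial F(x_k)$ satisfies
\[
\|F(x_k)\|\le2e^{-\alpha k/2}\|F(x_0)\|,\qquad k=0,1,\dots
\]
If $\|A^{-1}\|\le\rho<1$, the hypothesis holds with $\kappa=2/(1-\rho)$.
\end{theorem}
\begin{proof}
For $V,V'\in\partial F(0)$ we have $\|V'V^{-1}\|\le\kappa$. In particular $\kappa\ge1$, and subtracting the cases $V'=A\pm I$ gives $\|V^{-1}\|\le\kappa$. Write $r_j=F(x_j)$ and $V_j=A-D_j$. Choose $J$ so that $T:=2^J\alpha\le1/(5\kappa^2)<2T$. The bound on $\alpha$ implies $J+1\ge1200\kappa^4$. Since $\|r_{j+1}-r_j\|\le\alpha\kappa\|r_j\|$, for $j\le2^J$ we have
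\begin{equation}\label{eq:rj}
\|r_j-r_0\|\le(e^{\kappa T}-1)\|r_0\|\le\frac{\|r_0\|}{4\kappa},\qquad\|x_{j+1}-x_j\|\le\tfrac54\alpha\kappa\|r_0\| .
\end{equation}

For a block $Q=[a,a+m]$, let $\Delta_Q$ be the norm of the restriction of $x_{a+m}-x_a$ to the coordinates for which $Q$ is active. Apply Lemma~\ref{le:hardy} to each coordinate and add. There are $J+1$ possible lengths, so for some length $m$ the blocks of that length satisfy
\[
\sum_Q\frac{\Delta_Q^2}{m}\le\frac{12}{J+1}\,2^J\big(\tfrac54\alpha\kappa\|r_0\|\big)^2 .
\]
There are $2^J/m$ such blocks, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:del}
\sum_Q\Delta_Q\le\tfrac54\kappa T\|r_0\|\sqrt{\frac{12}{J+1}}\le\frac{T\|r_0\|}{8\kappa}.
\end{equation}

Fix one of these blocks. For $a\le j<a+m$ we have
\[
x_{a+m}-x_a=V_j^{-1}(r_{a+m}-r_a+z_j),\qquad z_j:=|x_{a+m}|-|x_a|-D_j(x_{a+m}-x_a).
\]
The vector $z_j$ vanishes in the coordinates for which $Q$ is inactive, so $\|z_j\|\le2\Delta_Q$. We average this identity over $j$ and compare it with $x_{a+m}-x_a=-\alpha\sum_jV_j^{-1}r_j$. With $H=\frac1m\sum_jV_j^{-1}\in\mathcal H(0)$, the result is
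\[
r_{a+m}-r_a+m\alpha r_0=-\frac1m\sum_jH^{-1}V_j^{-1}\big[z_j+m\alpha(r_j-r_0)\big].
\]
By \eqref{eq:rj}, the right-hand side has norm at most $2\kappa\Delta_Q+m\alpha\|r_0\|/4$. Summing over the blocks and using \eqref{eq:del}, we get $\|r_{2^J}-(1-T)r_0\|\le T\|r_0\|/2$. Hence $\|r_{2^J}\|\le e^{-T/2}\|r_0\|$. Repeating this every $2^J$ steps, and using \eqref{eq:rj} in between, proves the estimate, because $\frac54e^{T/2}<2$.

Finally, let $\|A^{-1}\|\le\rho<1$. Then $AV^{-1}=(I-DA^{-1})^{-1}$ has norm at most $1/(1-\rho)$. If $u=AV^{-1}s$, then $\|u-s\|=\|DA^{-1}u\|\le\|u\|$, so $\langle u,s\rangle\ge\|s\|^2/2$. Both bounds pass to $AH$ for $H\in\mathcal H(0)$. Thus $H$ is non-singular, and $\|H^{-1}H'\|=\|(AH)^{-1}AH'\|\le2/(1-\rho)$.
\end{proof}

We turn to the counterexamples. Let $\one=(1,1,1)$, and let $S$ be the cyclic permutation $S(x_1,x_2,x_3)=(x_3,x_1,x_2)$. Cyclic matrices of the kind used below appear in \cite{BG}, where they make the undamped Newton-min method cycle.

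\begin{theorem}\label{th:three}
Let $A_0=-I-\frac23S^T$ and $b_0=\frac23\one$. The map $F(x)=A_0x-|x|-b_0$ is semismooth and regular on $\R^3$, has compact level sets, and vanishes only at $-\one$. Nevertheless:
\begin{itemize}
\item[(i)] $F$ has no admissible rescaling near $0$.
\item[(ii)] For every $\alpha\in(0,1]$, the Newton iteration with constant damping $\alpha$ has an attracting cycle of period three.
\item[(iii)] On the sphere $\mathbb S^3$, the field $X$ in \eqref{eq:ave} with $A=\diag(A_0,1)$ and $b=(b_0,0)$ is regular near $e_4$ and has no admissible rescaling there.
\end{itemize}
\end{theorem}
\begin{proof}
The map $\hat F(x):=-\frac32SF(x)=x+3Sx^++\one$ has the same zeros and Newton directions as $F$. The set $\partial\hat F(0)$ consists of the matrices $I+3S\Lambda$, where $\Lambda=\diag(\lambda_1,\lambda_2,\lambda_3)$ and $\lambda_i\in[0,1]$. Their determinants are $1+27\lambda_1\lambda_2\lambda_3>0$. Also, $\hat F(x)=V(x+\one)$ for some such matrix $V$. This proves the first assertion.

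On the open orthant $O$ with signs $(+,-,-)$, the Newton direction at $x$ is $w-x$, where $w=(-1,2,-1)$. The map $\hat F$ commutes with $S$. Hence $w$, $Sw$ and $S^2w$ are Newton directions at $0$. Their sum is zero, so Lemma~\ref{le:resc} gives (i).

For (ii), let
\[
\bar x=\frac{\alpha}{3-3\alpha+\alpha^2}\,(3-\alpha,\;2\alpha-3,\;-\alpha)\in O .
\]
Direct substitution shows that $\bar x+\alpha(w-\bar x)=S\bar x$. Thus $\bar x$, $S\bar x$, $S^2\bar x$ is a cycle. Near each of these points the iteration multiplies distances by $1-\alpha$, so the cycle is attracting.

For (iii), at points with no zero coordinate we have
\[
\nabla X(p)v=(I-pp^T)\big(A-\diag(\operatorname{sgn}p)\big)v-\langle p,Ap-|p|-b\rangle v.
\]
The last term tends to zero as $p\to e_4$. Identifying $T_{e_4}\mathbb S^3$ with $\R^3$, we get $X(e_4)=F(0)$ and $\partial X(e_4)=\partial F(0)$. So $X$ is regular near $e_4$, and $0\in N(e_4)$.
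\end{proof}

The next result shows that no local criterion, such as the one in Theorem~\ref{th:class}(ii), exists in higher dimensions.

\begin{theorem}\label{th:four}
For every $n\ge4$ there is a piecewise smooth regular field on $\R^n$, with compact level sets and one singularity, that has an admissible rescaling near every point but none on $\R^n$.
\end{theorem}
\begin{proof}
Let $n=4$. Choose a non-singular $3\times3$ matrix $B$ with $B\one=e_1$, and define
\[
\Theta(x,t)=\big((1+(Bx)_1)\cos t,\;(1+(Bx)_1)\sin t,\;(Bx)_2,\;(Bx)_3\big).
\]
For small $r$, this is a diffeomorphism from $\{\|x\|<4r\}\times(\R/2\pi\mathbb Z)$ onto a tube $\mathcal T$ around the circle $\mathcal C=\{\Theta(0,t)\}$, and the closure of $\mathcal T$ avoids $0$. Let $\chi(x)=\chi_0(\eta\log(\|x\|/r))$, with $\chi(0)=1$. This function is smooth, equals $1$ near $0$, vanishes for $\|x\|\ge r$, and satisfies $\|x\|\,\|D\chi\|\le\eta$. Put
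\[
\Psi(x,t)=\big(x+3\chi(x)Sx^+,\;t+\chi(x)\langle\one,x^+\rangle\big).
\]
This map sends the domain of $\Theta$ into itself. We define $X=\Theta\circ\Psi\circ\Theta^{-1}$ on $\mathcal T$, and $X(p)=p$ elsewhere.

The generalized Jacobians of $\Psi$ are block triangular. Their diagonal blocks are $1$ and a matrix within distance $3\eta$ of some $I+3S\Lambda$, with $\Lambda$ as in the previous proof. So $X$ is regular for small $\eta$. It is piecewise smooth, has compact level sets, and vanishes only at $0$, near which it is smooth.

At a point $p=\Theta(0,t)$ of $\mathcal C$, we have $X(p)=p=D\Theta[(\one,0)]$. Since $\Psi$ fixes $(0,t)$, the Newton directions at $p$ are the images under $D\Theta$ of the solutions $(v,s)$ of
\[
(I+3S\Lambda)v=-\one,\qquad s=-\langle\one,\Lambda v\rangle .
\]
Taking the inner product of the first equation with $\one$ gives $\langle\one,v\rangle-3s=-3$. Hence $0\notin N(p)$. At a point of $\mathcal T\setminus\mathcal C$, at most two coordinates of $x$ vanish, so $E(p)$ has codimension at most two. By Lemma~\ref{le:cases}(ii), again $0\notin N(p)$. The same is obvious at nonzero points outside $\mathcal T$.

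Thus, at each $p\ne0$, we can choose a smooth $\psi>0$ whose differential is negative on $N(p)$. This persists near $p$ by upper semicontinuity, and Lemma~\ref{le:resc} provides an admissible rescaling near $p$. Near $0$, the field $X$ itself is admissible.

On the other hand, $(w,1)$, $(Sw,1)$ and $(S^2w,1)$ are among the solutions $(v,s)$, and their average is $(0,1)$. So the unit tangent of $\mathcal C$ belongs to $N(p)$ at every $p\in\mathcal C$. If $Y$ were an admissible rescaling on $\R^4$, the differential of $\|Y\|$ would vanish on this tangent at a maximum point of $\|Y\|$ on $\mathcal C$. This contradicts Lemma~\ref{le:resc}.

For $n>4$, the same argument applies to the field $(p,z)\mapsto(X(p),z)$ and the circle $\mathcal C\times\{0\}$.
\end{proof}

\begin{remark}
Semismoothness cannot be dropped from Theorem~\ref{th:class}(i), even in the plane $\mathbb C$. Take disjoint closed discs in $\{\|z\|<1\}$, with centers $z_j$ and radii $r_j$, that accumulate exactly on the whole unit circle. Define
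\[
X(z)=(1+i)z-2i\sum_j\chi_0\big(\tfrac14\log(\|z-z_j\|/r_j)\big)(z-z_j).
\]
The partial sums have uniformly bounded Jacobians $V$, which satisfy $\langle Vv,v\rangle\ge\|v\|^2/2$. Hence $X$ is Lipschitz and doubly regular. Its Jacobian at $z_j$ is multiplication by $1-i$. So at each point $z$ of the unit circle, the tangent vector $-(1-i)^{-1}(1+i)z=-iz$ is a Newton direction. As in the last proof, no admissible rescaling exists.
\end{remark}

\section{Conclusions}\label{sec:con}
For semismooth regular fields, the differentiable merit function assumed in \cite{OO} can always be obtained by rescaling on surfaces, and in dimension three a pointwise test decides whether it can. In any dimension double regularity suffices, and in $\R^n$ it is necessary if every right-hand side is allowed. On compact level sets the same condition makes the damped Newton method converge globally with no differentiable merit function at hand, whereas regularity alone permits attracting cycles for every constant damping.

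Some limitations remain. For a single field with $n\ge4$, we have only a sufficient condition and a necessary one. Our convergence theorems require regularity and semismoothness near a whole level set. The damping in Theorem~\ref{th:ave} is independent of the dimension but far too small for computation, and we do not know whether it can be replaced by an inverse polynomial in $\kappa$.

\end{document}
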